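# The Optimal Convergence Rate of First-Order Methods for Rank Minimization from Random Linear Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a positive semidefinite $n\times n$ matrix of fixed rank $r$ can be recovered from $m=\alpha nr$ Gaussian measurements, when the measurement operator is accessed through forward and adjoint products. For fixed $k$ and large $n$, the best squared relative error after $k$ rounds is of order $1/(1+\alpha+\dots+\alpha^{k+1})$. For $\alpha>1$, relative error $\epsilon$ takes $(2+o(1))\log(1/\epsilon)/\log\alpha$ rounds, and a gradient method with momentum attains this. The lower bound allows exact answers, unlimited computation, and $o(n/\log n)$ products in total.

## 1 Introduction

First-order methods are the standard tools for large semidefinite programs and low rank recovery problems. They use the data by applying a linear operator and its adjoint, and for dense data these products dominate the running time. It is therefore natural to ask how many rounds of products are needed.

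We study this question in the setting of Zheng and Lafferty [20]. The unknown $X^\star\succeq0$ has rank $r$, nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$, and condition number $\kappa=\sigma_1/\sigma_r$. We observe
$$b=\mathcal A(X^\star),\qquad \mathcal A(X)_i=\operatorname{tr}(A_iX),\quad i=1,\dots,m.$$
The $A_i$ are independent GOE matrices, scaled to be standard Gaussian vectors in the space $\mathbb S^n$ of symmetric matrices with the Frobenius inner product. Zheng and Lafferty run gradient descent on
$$f(Z)=\frac1{4m}\|\mathcal A(ZZ^\top)-b\|^2,\qquad Z\in\mathbb R^{n\times r},$$
from a spectral initialization. With $O(r^3\kappa^2n\log n)$ measurements, their error bound contracts by a factor $1-c/(\kappa^2rn)$ per step.

Later work has improved this factor considerably. We find the point at which such improvements must stop. Write
$$\alpha=\frac m{nr},\qquad S_k(\alpha)=1+\alpha+\dots+\alpha^{k+1}.$$
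Our contributions are the following.

- We prove that every $k$-round algorithm has squared relative error at least of order $1/S_k((1+o(1))\alpha)$, even when $\kappa=1+o(1)$. For bounded $\alpha$, this holds for $r=o(\sqrt n)$ and any budget of $o(n/\log n)$ products.
- We show that the bound is attained up to an absolute constant for all fixed $r$, $k$ and $\alpha\ge1$. In particular, $\Theta(\epsilon^{-2})$ rounds are necessary and sufficient when $m=nr$.
- For $\alpha>1$, we show that the optimal contraction factor is $\sqrt{nr/m}$, including its leading constant. One gradient of $f$ per round attains it, and parallel queries within the budget do not improve it.

Section 2 defines the query model and Section 3 reviews related work. Section 4 describes the algorithms that match the lower bound. Section 5 states the results and outlines the proof, with full details in the appendices. Section 6 concludes.

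## 2 First-Order Methods and Operator Queries

A *forward product* is $\mathcal A(X)$ for some $X\in\mathbb S^n$. An *adjoint product* is $\mathcal A^*u=\sum_iu_iA_i$ for some $u\in\mathbb R^m$.

**Definition 1.** A *$(k,Q)$-algorithm* is given $b$. In round $0$ it may ask for adjoint products. In each of rounds $1,\dots,k$, it submits a list of matrices, receives their forward products together, and then asks for adjoint products, possibly adaptively. After at most $Q$ products in total, it outputs some $\hat X\in\mathbb S^n$. All answers are exact. Its decisions are arbitrary measurable functions of its past observations and of private randomness.

The spectral initialization is computed from $\mathcal A^*b$, so it belongs to round $0$. Since
$$\nabla f(Z)=\tfrac1m\mathcal A^*\big(\mathcal A(ZZ^\top)-b\big)Z,$$
one round provides values, gradients and Hessian-vector products of $f$ at several points, for factors of any width. A step of singular value projection, of proximal gradient descent for the nuclear norm, or of approximate message passing also takes one round.

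Reading a single matrix $A_i$ costs one adjoint product. Thus $m$ products reveal all of $\mathcal A$ in round $0$, and some limit on $Q$ is necessary. For bounded $r$ and $\alpha$, our limit is within about a logarithmic factor of $m$. Stochastic gradient methods, which sweep through the individual $A_i$, exceed this budget and are not covered.

## 3 Related Work

Tu et al. [16] improved the contraction factor of [20] to $1-c/\kappa$, and Stöger and Zhu [14] showed that $O(r\kappa^2n)$ measurements suffice for gradient descent from the spectral initialization. Riemannian and scaled gradient methods have rates independent of $\kappa$ [18, 15]. Oymak, Recht and Soltanolkotabi [10] obtained the factor $O(\sqrt{nr/m})$ for projected gradient descent. Gauss–Newton methods converge quadratically [19], but solve a least squares problem in each step. These results concern particular algorithms.

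The closest lower bounds are due to Celentano, Montanari and Wu [4] and Montanari and Wu [9]. They prove that Bayes approximate message passing is optimal among general first-order methods. Their theorems concern Lipschitz updates, priors with independent coordinates, and a number of iterations that stays fixed as the dimension grows. Our bound is nonasymptotic, allows arbitrary updates, and continues down to errors of size $e^{-o(n/\log n)}$.

Arbitrary adaptive products have been studied for eigenvector computation [13] and for linear systems [2, 6]. Pedregosa and Scieur [11] found the optimal Krylov method for Gaussian least squares. The results for linear systems do not transfer by restricting to a linear subproblem, because a convex set of rank-$r$ positive semidefinite matrices has dimension at most $r(r+1)/2$. To our knowledge, no previous lower bound identifies the optimal rate for the present problem.

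Our proof uses the Gaussian conditioning argument common to this literature, together with integration by parts as in the Hardy and van Trees inequalities [8]. The new step is to integrate by parts on the solution set of the exact quadratic equations that the algorithm has learned.

The upper bounds are included to show sharpness, and they are built from known ideas. Algorithm 1 is an orthogonalized version, in the spirit of [9], of the matrix message passing method studied empirically by Romanov and Gavish [12]. It uses the shrinkage rule of [7]. Algorithm 2 is Polyak's heavy ball method, whose local behavior for matrix completion was analyzed by Vu and Raich [17].

## 4 Algorithms Attaining the Optimal Rate

The first algorithm combines its adjoint products into a noisy copy of $X^\star$ and then denoises it. Let $g_\theta(x)=\sqrt{x^2-4\theta}$ for $x\ge2\sqrt\theta$, and $g_\theta(x)=0$ otherwise. Note that the residual $\mathcal A(X^\star-X_t)=b-\mathcal A(X_t)$ costs one forward product.

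**Algorithm 1 (initialization).** Set aside $k+1$ disjoint groups of $h=\lceil\sqrt n\rceil$ measurements, with operators $\mathcal B_0,\dots,\mathcal B_k$. Let $\mathcal A_0$ consist of the remaining measurements. Put $X_0=0$, and for $t=0,\dots,k$ do the following.

1. Let $u_0,\dots,u_t$ be the Gram–Schmidt basis of $(\mathcal A_0(X^\star-X_i))_{i\le t}$. Compute $Y_t=\mathcal A_0^*u_t$.
2. Let $\hat c\in\mathbb R^{t+1}$ be the coordinates of $h^{-1/2}\mathcal B_t(X^\star-X_t)$ in the Gram–Schmidt basis of $(\mathcal B_t(X^\star-X_i))_{i\le t}$. Put $\hat\theta=n\|\hat c\|^2/(2m)$.
3. Form $W_t=X_t+m^{-1/2}\sum_{i\le t}\hat c_iY_i$. From its top $r$ eigenpairs, set $X_{t+1}=\sum_{i\le r}g_{\hat\theta}(\lambda_i)v_iv_i^\top$.
4. If $t<k$, perturb $X_{t+1}$ by a uniformly random symmetric matrix of Frobenius norm $\|b\|/n$. This only serves to ensure linear independence.

The output is $X_{k+1}$.

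The second algorithm takes over near the solution. Let $P_{T_X}$ be the projection onto the tangent space of the rank-$r$ symmetric matrices at $X$, and let $\mathcal P_r$ denote best rank-$r$ approximation.

**Algorithm 2 (gradient descent with momentum).** Given $\rho\in(0,1)$ and $X_{-1}=X_0$, iterate
$$X_{k+1}=\mathcal P_r\Big(X_k-\tfrac1mP_{T_{X_k}}\mathcal A^*\big(\mathcal A(X_k)-b\big)+\rho^2(X_k-X_{k-1})\Big).$$

If $X_k=ZZ^\top$, the projected gradient equals $G+G^\top-ZZ^+G$, where $G=\nabla f(Z)Z^+$ and $Z^+$ is the pseudoinverse. A step therefore costs one gradient of $f$ and $O(nr^2)$ further operations.

## 5 Convergence Analysis

Throughout, $c$ and $C$ denote positive universal constants. Our main result is the following lower bound.

**Theorem 1.** *Let $m\ge nr$, and suppose that*
$$\eta:=\alpha\sqrt{\frac{Q\log n+r\sqrt n}{n}}\le c.$$
*There is a distribution on rank-$r$ positive semidefinite matrices with $\kappa\le1+5\eta$ such that, if $X^\star$ is drawn from it independently of $\mathcal A$, then for every $(k,Q)$-algorithm and every $\epsilon>0$,*
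$$\mathbb P\big(\|\hat X-X^\star\|_F\le\epsilon\|X^\star\|_F\big)\le C\epsilon^2S_k\big((1+C\eta)\alpha\big)+3e^{-m/2}.$$

The next two theorems show that it is sharp. In both, $X^\star$ is independent of $\mathcal A$.

**Theorem 2.** *Fix $r$, $k$ and $\alpha\ge1$, and let $n\to\infty$. Algorithm 1 is a $(k,2k+1)$-algorithm. For any sequence of rank-$r$ matrices $X^\star\succeq0$, its output satisfies*
$$\frac{\|\hat X-X^\star\|_F^2}{\|X^\star\|_F^2}\le\frac4{S_k(\alpha)}+o_{\mathbb P}(1).$$

**Theorem 3.** *Let $\alpha^{-1/2}<\rho<1$. There is $c_\rho>0$, depending only on $\rho$, such that the following holds with probability at least $1-3e^{-m(\rho-\alpha^{-1/2})^2/2}$. From every rank-$r$ starting point with $\|X_0-X^\star\|_F\le c_\rho\sigma_r$, Algorithm 2 satisfies*
$$\|X_k-X^\star\|_F\le6(k+1)\rho^k\|X_0-X^\star\|_F\qquad\text{for all }k.$$

Let $k^\star(\epsilon)$ be the least $k$ for which some $(k,Q)$-algorithm reaches relative error $\epsilon$, with probability at least $1/2$, for each $X^\star$ of rank $r$ and condition number at most $\kappa$.

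**Corollary 1.** *Fix $r$, $\alpha$ and $\kappa>1$. Let $n\to\infty$ and $Q\to\infty$ with $Q=o(n/\log n)$.*

1. *If $\alpha>1$, $\epsilon\to0$ and $\log(1/\epsilon)=o(Q)$, then*
$$k^\star(\epsilon)=(2+o(1))\,\frac{\log(1/\epsilon)}{\log\alpha}.$$
2. *If $\alpha=1$ and $\epsilon$ is a small constant, then $c\epsilon^{-2}\le k^\star(\epsilon)\le C\epsilon^{-2}$ for large $n$.*

*Proof.* Since $\eta\to0$, both lower bounds follow from Theorem 1. Theorem 2 gives the upper bound in part 2. For part 1, fix $\rho\in(\alpha^{-1/2},1)$. A bounded number of rounds of Algorithm 1 gives relative error $c_\rho/(\kappa\sqrt r)$, after which Theorem 3 applies. Then let $\rho\downarrow\alpha^{-1/2}$. ∎

We now give the three steps of the proof of Theorem 1.

By conditioning on its private randomness, we may assume that the algorithm is deterministic. Let $V_t\subset\mathbb S^n$ and $U_t\subset\mathbb R^m$ be the spans of its forward and adjoint queries after round $t$. At the end of each round we give it extra adjoint products, so that
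$$U_t\supset\operatorname{span}\big(b,\mathcal A(V_t)\big).\tag{1}$$
Set $V_{k+1}=V_k+\operatorname{span}(\hat X)$. All these spaces have dimension at most $Q+1$. Moreover, $V_{t+1}$ is determined by the *transcript* after round $t$, meaning $b$ and all answers received so far.

We take $X^\star=ZZ^\top$, where $Z$ has independent $\mathcal N(0,1/n)$ entries, smoothly truncated so that its singular values lie in $[1-\eta,1+\eta]$. Appendix A constructs its density $\pi$ and shows that
$$\nabla\log\pi=-nZ+\zeta,\qquad\mathbb E\|\zeta\|_F^2\le C\sqrt n.\tag{2}$$

Fix a transcript after round $t$. Write $U=U_t$, $V=V_t$, $V'=V_{t+1}$ and $q=\dim U$. Define the following functions of $Z$:
$$D=\operatorname{dist}(ZZ^\top,V),\qquad D'=\operatorname{dist}(ZZ^\top,V'),\qquad F=P_U\big(\mathcal A(ZZ^\top)-b\big).$$
Let $J:\mathbb R^{n\times r}\to U$ be the derivative of $F$, and let $s$ be the smallest singular value of $J^*$. We write $\delta(F)\,dZ$ for surface measure on $\{F=0,\ s>0\}$ divided by $\det(JJ^*)^{1/2}$.

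The first step describes exactly what the algorithm knows.

**Theorem 4.** *Given the transcript, the law of $Z$ is*
$$\mu(dZ)\ \propto\ \pi(Z)\,D(Z)^{-(m-q)}\,\delta(F(Z))\,dZ.$$

This formula suggests where the rate comes from. The support of $\mu$ has dimension about $nr$. If it were flat, a vector field of length $1/D'$ pointing away from $V'$ would have divergence about $nr/D'^2$. Along this field, the logarithm of $D^{-m}$ would decrease at rate $m/D^2$. Integration by parts would then bound $nr\,\mathbb E_\mu D'^{-2}$ by about $m\,\mathbb E_\mu D^{-2}$.

The support is not flat, however. The algorithm can make $s$ very small, and then the support is strongly curved. The second step controls this effect under the following condition, which depends only on the transcript.

**A1.** For every unit vector $u\in U$,
$$\|\mathcal A^*u\|\le C\sqrt m,\qquad\|\mathcal A^*u\|_F\ge n/2,\qquad|\operatorname{tr}\mathcal A^*u|\le2\sqrt{nm}.$$

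By Lemma 1 in Appendix A, with probability at least $1-3e^{-m/2}$ this holds for all subspaces $U$ simultaneously.

**Theorem 5.** *Under A1,*
$$\mathbb E_\mu s^{-2}\le\frac{Cm}{r^2n^4}\,\mathbb E_\mu\big[m^2D^{-2}+\|\zeta\|_F^2\big].$$

The third step bounds the progress made in one round.

**Theorem 6.** *Under A1,*
$$nr\,\mathbb E_\mu D'^{-2}\le(1+C\eta)\,m\,\mathbb E_\mu D^{-2}+Cn+C\,\mathbb E_\mu\|\zeta\|_F^2.$$

*Proof of Theorem 1.* Let $\mathcal G_t$ be the event that A1 holds for $U_t$, and let $\mathcal G_{-1}$ be the sure event. These events decrease with $t$. Put
$$\Phi_t=\mathbb E\big[\mathbf 1_{\mathcal G_{t-1}}\operatorname{dist}(X^\star,V_t)^{-2}\big].$$
Since $V_0=\{0\}$, we have $\Phi_0\le2/r$. Multiply the inequality of Theorem 6 by $\mathbf 1_{\mathcal G_t}$, average over transcripts, and use (2). This gives
$$\Phi_{t+1}\le(1+C\eta)\alpha\,\Phi_t+C/r,$$
so $\Phi_{k+1}\le(C/r)\,S_k((1+C\eta)\alpha)$. Finally, $\|\hat X-X^\star\|_F\ge\operatorname{dist}(X^\star,V_{k+1})$ and $\|X^\star\|_F\le2\sqrt r$. By Markov's inequality, the probability in Theorem 1 is at most $4r\epsilon^2\Phi_{k+1}+\mathbb P(\mathcal G_k^c)$. ∎

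## 6 Conclusion

Within the query budget, the linear convergence proved in [20] cannot be made superlinear. For fixed rank, its contraction factor can be improved to $\sqrt{nr/m}$ and no further, and at $m=nr$ the optimal error decays only as $k^{-1/2}$. Our lower bound requires $r=O(\sqrt n)$. We leave open whether it extends to all ranks and to budgets $Q=o(nr)$, with $nr$ replaced by the number of degrees of freedom.

## Appendix A. Ingredients

In Appendices A–D, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm. Put
$$\nu=Q\log n+r\sqrt n=\frac{\eta^2n}{\alpha^2},\qquad\beta=\frac{\sqrt\alpha}\eta.$$
The assumption $\eta\le c$ implies that $n$ is large, $r\le\sqrt n$ and $m\le n^{3/2}$. Also $\eta^2\ge r/\sqrt n$. The quantities $q\log n$, $\dim V'$ and $r^2$ are all at most $C\nu$.

We use the following fact [5]. The singular values of an $N\times p$ standard Gaussian matrix, $N\ge p$, lie in $[\sqrt N-\sqrt p-t,\ \sqrt N+\sqrt p+t]$, and each of the two bounds fails with probability at most $e^{-t^2/2}$.

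**The prior.** Choose a smooth function $\chi:\mathbb R^{n\times r}\to[0,1]$ that equals $1$ when all singular values of $Z$ are within $\eta/2$ of $1$, and vanishes unless they are all within $\eta$ of $1$. Singular values are $1$-Lipschitz, so by mollification we can take $|\nabla\chi|\le C/\eta$. Let
$$\pi(Z)\propto e^{-n|Z|^2/2}\chi(Z)^2.$$
The set $\{\chi=1\}$ has Gaussian measure at least $1/2$. Hence $\zeta=2\nabla\chi/\chi$ satisfies $\mathbb E|\zeta|^2\le C/\eta^2\le C\sqrt n$, which is (2). All pointwise estimates below are made on the support of $\pi$, where $D'\le D\le2\sqrt r$.

**Lemma 1.** *With probability at least $1-3e^{-m/2}$, A1 holds for $U=\mathbb R^m$.*

*Proof.* For unit vectors $u$ and $x$, the variable $x^\top(\mathcal A^*u)x$ is standard normal. A union bound over nets of the two spheres gives the first inequality, since $n\le m$. The second follows from $\sigma_{\min}(\mathcal A^*)\ge\sqrt{n(n+1)/2}-2\sqrt m$. The third follows from $|\operatorname{tr}\mathcal A^*u|\le|\mathcal A(I)|$ and $\mathcal A(I)\sim\mathcal N(0,nI_m)$. ∎

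Define
$$\Delta=P_V^\perp(ZZ^\top),\qquad\Delta'=P_{V'}^\perp(ZZ^\top),\qquad\mathcal LH=ZH^\top+HZ^\top,$$
so that $D=|\Delta|$, $D'=|\Delta'|$ and $\mathcal L^*Y=2YZ$. The score of the density in Theorem 4 is
$$\omega=\nabla\log\big(\pi D^{-(m-q)}\big)=-nZ+\zeta-(m-q)\frac{\mathcal L^*\Delta}{D^2}.\tag{3}$$
Since $n|Z|\le Cn\sqrt r\le Cm/D$, we have $|\omega|\le Cm/D+|\zeta|$.

**Lemma 2.** *Let $w$ be a smooth vector field on $\mathbb R^{n\times r}$ with $Jw=0$, vanishing wherever $s$ or $D$ is sufficiently small. Then*
$$\mathbb E_\mu\big[\operatorname{div}w+\langle w,\omega\rangle\big]=0.$$

*Proof.* Let $p=\pi D^{-(m-q)}$. The field $pw$ is smooth and compactly supported in $\{s>0\}$. For any smooth function $\varphi$ on $U$,
$$\int\operatorname{div}(pw)\,\varphi(F)\,dZ=-\int p\,\langle\nabla\varphi(F),Jw\rangle\,dZ=0.$$
Let $\varphi$ tend to a point mass at $0$ and apply the coarea formula. ∎

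To construct fields with $Jw=0$, we use two operators defined on $\{s>0\}$. The first is the orthogonal projection $P$ onto $\ker J$. The second also damps motion in two further sets of directions. Let $K$ be the derivative of the quadratic map
$$\mathcal K(Z)=\big(F(Z),\ \beta P_{V'}(ZZ^\top),\ Z^\top Z\big)\in U\oplus V'\oplus\mathbb S^r,$$
and let $\Pi$ project onto the last two summands. Define
$$R=(KK^*+\Pi)^{-1}K,\qquad M=I-K^*R.$$
We write $\operatorname{div}M=\sum_e(\partial_eM)e$, where $e$ runs over an orthonormal basis. Since $M$ is symmetric, any vector field $\xi$ satisfies $\operatorname{div}(M\xi)=\operatorname{tr}(M\nabla\xi)+\langle\operatorname{div}M,\xi\rangle$.

**Lemma 3.** *We have $JM=0$, $0\preceq M\preceq I$, $\operatorname{rank}(I-M)\le C\nu$, and*
$$\langle\xi,M\xi\rangle=|M\xi|^2+|KM\xi|^2.\tag{4}$$
*Under A1,*
$$|\operatorname{div}M+4nM(Z)|\le C\beta\nu\Big(\frac{\sqrt m}s+1\Big),\qquad|\operatorname{div}P|\le C\nu\frac{\sqrt m}s.\tag{5}$$

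*Proof.* The definitions give $KM=\Pi R$. Hence $JM=0$ and $M-M^2=MK^*R=R^*\Pi R$. This proves (4), $0\preceq M\preceq I$ and $\|\Pi R\|\le1$. The ranks of $R$ and $I-M$ are at most the dimension of the target of $\mathcal K$, which is at most $C\nu$.

The first component $R_1$ of $R$ satisfies $J^*R_1=I-M-K^*\Pi R$. Since $\|K^*\Pi\|\le C\beta$, we get $\|R_1\|\le C\beta/s$.

For $y=(u,v,B)$, the Hessian of $\langle y,\mathcal K\rangle$ and its trace are
$$\mathcal H_yH=2(\mathcal A^*u+\beta v)H+2HB,\qquad\operatorname{tr}\mathcal H_y=2r\operatorname{tr}(\mathcal A^*u+\beta v)+2n\operatorname{tr}B.$$
Put $\Lambda=\beta(\sqrt m/s+1)$. By A1, $\|\mathcal H_{R\xi}\|\le C\Lambda$ for every unit vector $\xi$.

Differentiating the definition of $M$ gives $\partial_eM=-M(\partial_eK)^*R-R^*(\partial_eK)M$, where $(\partial_eK)^*y=\mathcal H_ye$. Thus, for unit $\xi$,
$$\langle\operatorname{div}M,\xi\rangle=-\sum_e\langle\mathcal H_{Re}e,M\xi\rangle+\operatorname{tr}\big(\mathcal H_{R\xi}(I-M)\big)-\operatorname{tr}\mathcal H_{R\xi}.$$
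Choose the basis to extend a basis of $\ker R$. The first sum then has at most $C\nu$ nonzero terms, so the first two expressions are $O(\nu\Lambda)$.

In the last expression, the $U$ and $V'$ components of $R\xi$ contribute $O(r\sqrt n\,\Lambda)$, by A1 and $|\operatorname{tr}v|\le\sqrt n|v|$. Because $\Pi R=KM$, the third component is $B=Z^\top(M\xi)+(M\xi)^\top Z$. It contributes $2n\operatorname{tr}B=4n\langle M(Z),\xi\rangle$. This proves the first bound in (5).

For $P$, repeat the calculation with $\mathcal K=F$ and $\Pi=0$, in which case $\|R\|=1/s$. ∎

Below, $\psi$ is a fixed smooth nondecreasing function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

## Appendix B. The Posterior Distribution

**Proof of Theorem 4.** Process the queries one at a time. We may assume that each is a unit vector orthogonal to all earlier queries of the same kind. For the current query spaces $U$ and $V$, let
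$$z(Z)=P_U^\perp\big(b-\mathcal A(P_V(ZZ^\top))\big).$$
This function is determined by the transcript. Write $p_a$ for the $\mathcal N(0,a^2I)$ density on the relevant space.

Every query is a function of earlier answers, and given $Z$ every answer is linear in $\mathcal A$. By successive Gaussian conditioning, given $Z$ and the transcript, the block $P_U^\perp\mathcal AP_V^\perp$ is a standard Gaussian operator conditioned on mapping $\Delta$ to $z$.

We show by induction that the posterior of $Z$ is proportional to
$$\pi(Z)\,p_{D}(z)\,\delta(F)\,dZ.\tag{6}$$
Before any query this is Bayes' rule, since $b\sim\mathcal N(0,D^2I)$ given $Z$.

*A forward query $v$.* The new information is $a=P_U^\perp\mathcal A(v)$. Let $D_+$ and $z_+$ be the updated functions, so that $z=\langle v,\Delta\rangle a+z_+$. The algebraic set $\{D_+=0\}$ has dimension at most $\dim V+1+r^2<nr-q$, so it is null for (6). Outside this set, the conditional density of $a$ is
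$$p_1(a)\,p_{D_+}(z_+)\,/\,p_D(z).$$
Bayes' rule gives (6) for the enlarged $V$.

*An adjoint query $u$.* The new information is $y=P_V^\perp\mathcal A^*u$. It is a standard Gaussian vector in $V^\perp$ conditioned on
$$g(Z,y):=\langle y,\Delta\rangle-\langle u,z\rangle=0.$$
Its conditional law is therefore $p_1(y)\,\delta(g)\,dy/p_D(\langle u,z\rangle)$. With $z_+=z-\langle u,z\rangle u$, the joint law of $(Z,y)$ is proportional to
$$\pi(Z)\,p_D(z_+)\,p_1(y)\,\delta(F)\,\delta(g)\,dZ\,dy.$$
The function $g(\cdot,y)$ is exactly the new component of $F$. The coarea formula gives (6) for the enlarged $U$, provided that $\nabla_Zg=2(P_V\mathcal A^*u+y)Z$ almost surely lies outside the range of $J^*$.

To check this, fix $Z$. The vector $y$ has a density on an affine subspace of codimension $\dim V+1$ in $\mathbb S^n$. The map $Y\mapsto YZ$ has rank $nr-r(r-1)/2>\dim V+1+q$. Hence $\nabla_Zg$ has a density on an affine space of dimension greater than $q$, and it almost surely avoids the $q$-dimensional range of $J^*$.

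This proves (6). At the end of a round, (1) gives $z\equiv0$, so $p_D(z)\propto D^{-(m-q)}$. ∎

## Appendix C. Regularity of the Learned Equations

**Proof of Theorem 5.** We may assume that the right side is finite. Let $\Gamma=JJ^*$, $\tau_i=\operatorname{tr}\Gamma^{-i}$ and $\ell=\lceil\log n\rceil$. As a smooth substitute for $\log s^2$, take
$$\phi=-\tfrac1\ell\log\tau_\ell.$$
Since $q\le n$, we have $\phi\le\log s^2\le\phi+1$. Hölder's inequality gives
$$\frac{\tau_{\ell+1}}{\tau_\ell}\ge\Big(\frac{\tau_{\ell+1}}q\Big)^{1/(\ell+1)}\ge\frac1{3s^2}.\tag{7}$$

Fix a point $Z$ and an orthonormal eigenbasis $(u_a)$ of $\Gamma$ at that point, with eigenvalues $\gamma_a$. Let $\mathcal H_aH=2(\mathcal A^*u_a)H$, so that $\Gamma_{ab}=\langle\mathcal H_aZ,\mathcal H_bZ\rangle$. By A1,
$$\|\mathcal H_a\|\le C\sqrt m,\qquad\operatorname{tr}\mathcal H_a^2=4r|\mathcal A^*u_a|^2\ge rn^2.$$
Since $\nabla\Gamma_{ab}=\mathcal H_a\mathcal H_bZ+\mathcal H_b\mathcal H_aZ$, we obtain
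$$|\nabla\Gamma_{ab}|^2\le Cm(\gamma_a+\gamma_b),\qquad|\nabla\phi|\le\frac1{\tau_\ell}\sum_a\gamma_a^{-\ell-1}|\nabla\Gamma_{aa}|\le\frac{C\sqrt m}s.\tag{8}$$

For any direction $e$, differentiating twice gives
$$\tau_\ell\,\partial_e^2\phi=\sum_a\gamma_a^{-\ell-1}\partial_e^2\Gamma_{aa}-\sum_{i=1}^{\ell+1}\sum_{a,b}\gamma_a^{-i}\gamma_b^{-(\ell+2-i)}(\partial_e\Gamma_{ab})^2+\ell\tau_\ell(\partial_e\phi)^2.$$
Sum over an orthonormal basis of $\ker J$ and discard the last term, which is nonnegative. For the first term,
$$\sum_e\partial_e^2\Gamma_{aa}=2\operatorname{tr}(P\mathcal H_a^2)\ge2rn^2-Cqm.$$
For the second, (8) and Chebyshev's sum inequality bound the contribution of each $i$ by
$$Cm\,(\tau_{i-1}\tau_{\ell+2-i}+\tau_i\tau_{\ell+1-i})\le Cmq\,\tau_{\ell+1}.$$
Hence $\operatorname{tr}(P\nabla^2\phi)\ge(2rn^2-Cm\nu)\,\tau_{\ell+1}/\tau_\ell$. Now $m\nu\le\eta^2rn^2$. Combining this with (5), (7) and (8) yields
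$$\operatorname{div}(P\nabla\phi)\ge\frac{c\,rn^2}{s^2}.\tag{9}$$

For $\lambda>0$, set $\psi_\lambda=\psi(\exp(\phi)/\lambda)$ and $w=\psi_\lambda P\nabla\phi$. Differentiating $\psi_\lambda$ contributes a nonnegative multiple of $|P\nabla\phi|^2$ to the divergence. Therefore $\operatorname{div}w\ge c\,rn^2\psi_\lambda/s^2$.

Apply Lemma 2 to $\psi(D/\lambda')w$ and let $\lambda'\to0$. Dominated convergence applies, because $w$ and $\operatorname{div}w$ are bounded, $\omega$ is integrable, and $|\nabla[\psi(D/\lambda')]|\le CD^{-1}\mathbf 1\{D\le2\lambda'\}$. We obtain
$$c\,rn^2\,\mathbb E_\mu\frac{\psi_\lambda}{s^2}\le\mathbb E_\mu|w||\omega|\le C\sqrt m\,\Big(\mathbb E_\mu\frac{\psi_\lambda}{s^2}\Big)^{1/2}\big(\mathbb E_\mu|\omega|^2\big)^{1/2}.$$
The expectation on the left is finite. Rearrange, use $|\omega|\le Cm/D+|\zeta|$, and let $\lambda\to0$. ∎

## Appendix D. Progress in One Round

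**Proof of Theorem 6.** We may again assume that the right side is finite. Then $\mathbb E_\mu s^{-2}<\infty$ by Theorem 5. Define
$$\xi=\Delta'Z=\tfrac14\nabla(D'^2),\qquad w=\frac{M\xi}{D'^2},\qquad a=\langle\xi,M\xi\rangle.$$

*Size of the field.* For every $H$,
$$|\mathcal LH|^2=2|HZ^\top|^2+2\operatorname{tr}\big((Z^\top H)^2\big)\le2\|Z\|^2|H|^2+\tfrac12|Z^\top H+H^\top Z|^2.$$
Taking $H=M\xi$ and using (4) gives $|\mathcal LM\xi|^2\le2(1+\eta)^2a$. Since
$$2a=\langle\Delta',\mathcal LM\xi\rangle\le D'\,|\mathcal LM\xi|,$$
it follows that $2a\le(1+\eta)^2D'^2$. Using (4) once more,
$$0\le\langle\Delta',\mathcal Lw\rangle\le(1+\eta)^2,\qquad|w|\le\frac1{D'},\qquad|P_{V'}\mathcal Lw|\le\frac1{\beta D'}.\tag{10}$$

We also need the component of $w$ along $Z$. We have $|ZZ^\top Z-Z|\le C\eta\sqrt r$ and
$$2\langle ZZ^\top Z,w\rangle=\langle\Delta',\mathcal Lw\rangle+\langle ZZ^\top,P_{V'}\mathcal Lw\rangle.$$
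Since $1/\beta\le\eta$ and $D'\le2\sqrt r$, (10) implies
$$|\langle Z,w\rangle|\le1+\frac{C\eta\sqrt r}{D'}\le1+\frac{C\eta r}{D'^2}.\tag{11}$$

*The divergence.* Direct differentiation gives
$$\operatorname{div}w=\frac{\operatorname{tr}(M\nabla\xi)+\langle\operatorname{div}M,\xi\rangle}{D'^2}-\frac{4a}{D'^4},\qquad(\nabla\xi)H=\tfrac12\mathcal L^*P_{V'}^\perp\mathcal LH+\Delta'H.$$
Here $\operatorname{tr}(\frac12\mathcal L^*\mathcal L)=(n+1)|Z|^2$ and $\|\mathcal L\|\le C$. The operator $H\mapsto\Delta'H$ has norm at most $D'$, and its trace is at most $r\sqrt nD'$ in absolute value. Both $I-M$ and $P_{V'}$ have rank at most $C\nu$. Consequently
$$\operatorname{tr}(M\nabla\xi)\ge(1-\eta)^2nr-C\nu(1+D')\ge(1-C\eta)nr.$$
Now use (5), (11), $|\xi|\le2D'$ and $\beta\nu\le\eta n$ to obtain
$$\operatorname{div}w\ge\frac{(1-C\eta)nr}{D'^2}-4n-\frac{C\beta\nu\sqrt m}{sD'}.\tag{12}$$

*The score.* Since $V\subset V'$, we have $\Delta=\Delta'+P_{V'}\Delta$. By (10),
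$$\langle\Delta,\mathcal Lw\rangle\le(1+\eta)^2+\frac D{\beta D'}.$$
Substituting this and (11) into (3),
$$\langle w,\omega\rangle\ge-\frac{(1+\eta)^2m}{D^2}-\frac m{\beta DD'}-n-\frac{C\eta nr}{D'^2}-\frac{|\zeta|}{D'}.\tag{13}$$

*The cross terms.* The definitions of $\beta$ and $\nu$, together with $\eta nr\ge1$, give
$$\frac m{\beta DD'}\le\frac{\eta nr}{D'^2}+\frac{\eta m}{D^2},\qquad\frac{\beta\nu\sqrt m}{sD'}\le\frac{\eta nr}{D'^2}+\frac{\eta n^2}{\alpha^2s^2},\qquad\frac{|\zeta|}{D'}\le\frac{\eta nr}{D'^2}+|\zeta|^2.$$
Adding (12) and (13), we arrive at the pointwise inequality
$$\operatorname{div}w+\langle w,\omega\rangle\ge\frac{(1-C\eta)nr}{D'^2}-\frac{(1+C\eta)m}{D^2}-\frac{C\eta n^2}{\alpha^2s^2}-5n-|\zeta|^2.\tag{14}$$

*Integration.* Apply Lemma 2 to $\psi(D'/\lambda)\,\psi(\exp(\phi)/\lambda')\,w$, with $\phi$ from Appendix C. For fixed $\lambda$, all terms are bounded by a multiple of the integrable function $1+1/s+|\zeta|$, uniformly in $\lambda'$. This follows from (5), (8) and $D\ge D'\ge\lambda$. We may therefore let $\lambda'\to0$.

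The derivative of the remaining cutoff makes a nonnegative contribution, because $\langle\nabla(D'^2),w\rangle=4a/D'^2\ge0$. Thus (14), followed by $\lambda\to0$, gives
$$(1-C\eta)nr\,\mathbb E_\mu D'^{-2}\le(1+C\eta)m\,\mathbb E_\mu D^{-2}+\frac{C\eta n^2}{\alpha^2}\,\mathbb E_\mu s^{-2}+5n+\mathbb E_\mu|\zeta|^2.$$
By Theorem 5, the term involving $s$ is at most $C\eta m\,\mathbb E_\mu D^{-2}+C\,\mathbb E_\mu|\zeta|^2$. Dividing by $1-C\eta$ completes the proof. ∎

## Appendix E. Initialization

**Proof of Theorem 2.** Normalize $\|X^\star\|_F=1$. By passing to subsequences, we may assume that its eigenvalues converge, and we write $\sigma_i$ for the limits. Put $d_t=\|X^\star-X_t\|_F$. It suffices to prove
$$d_{t+1}^2\le\Big(\frac\alpha{d_t^2}+\frac14\Big)^{-1}+o_{\mathbb P}(1),\tag{15}$$
because iterating from $d_0=1$ gives the theorem. The perturbations in step 4 have norm $o_{\mathbb P}(1)$.

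Let $e_0,\dots,e_t$ be the Gram–Schmidt basis of $(X^\star-X_i)_{i\le t}$, and write $X^\star-X_t=\sum_ic_ie_i$. The operator $\mathcal B_t$ is independent of this basis, so $h^{-1/2}\mathcal B_t$ is an isometry on its span up to $o_{\mathbb P}(1)$. Hence $\hat c=c+o_{\mathbb P}(1)$.

For $i<t$, the vector $\mathcal A_0e_i$ lies in $\operatorname{span}(u_0,\dots,u_{t-1})$. Given the past, the block of $\mathcal A_0$ orthogonal to the earlier $e_i$ and $u_i$ is standard Gaussian, and $u_t$ is the normalized image of $e_t$ under this block. It follows that
$$Y_t=\chi_te_t+P^\perp_{\operatorname{span}(e_0,\dots,e_t)}G_t.$$
Here $\chi_t^2$ is chi-squared with $m-o(m)$ degrees of freedom. After padding with independent Gaussians, $G_0,\dots,G_k$ are independent standard Gaussian elements of $\mathbb S^n$. Therefore, in operator norm,
$$W_t=X^\star+m^{-1/2}\sum_{i\le t}c_iG_i+o_{\mathbb P}(1).\tag{16}$$

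For deterministic $c$, the noise in (16) is a GOE matrix with off-diagonal variance $\theta/n$, where $\theta=\|c\|^2/(2\alpha r)$. We use the following facts from [1].

- If $\sigma_i^2>\theta$, the $i$th eigenvalue tends to $\sigma_i+\theta/\sigma_i$. The squared projection of its eigenvector tends to $1-\theta/\sigma_i^2$ on the $\sigma_i$-eigenspace of $X^\star$, and to zero on the other nonzero eigenspaces.
- The remaining eigenvalues among the top $r+1$ tend to $2\sqrt\theta$.

The squared error of the shrinkage step therefore tends to
$$\sum_{i\le r}\Big[\sigma_i^2-\Big(\sigma_i-\frac\theta{\sigma_i}\Big)_+^2\Big]\le\sum_{i\le r}\frac{2\theta\sigma_i^2}{\sigma_i^2+\theta/2}\le\Big(\frac1{2r\theta}+\frac14\Big)^{-1}.\tag{17}$$
Terms with $\sigma_i=0$ are read as zero. The last inequality uses concavity in $\sigma_i^2$ and $\sum_i\sigma_i^2=1$.

It remains to allow random $c$ and the error term in (16). By polynomial approximation, $(W,\theta)\mapsto g_\theta(W)$ is uniformly continuous in operator norm on bounded sets. The output of step 3 differs from $g_\theta(W)$ by $g_\theta(\lambda_{r+1})$ in operator norm, and it has rank at most $r$. A finite net for $c$ therefore makes the limit (17) uniform over bounded $c$ and stable under $o(1)$ perturbations of $W$ and $\theta$. Since $2r\theta=d_t^2/\alpha$, this proves (15). ∎

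## Appendix F. Linear Convergence

**Proof of Theorem 3.** Let $T=T_{X^\star}$, which has dimension at most $nr$. With the stated probability, two events hold.

- By [5], the operator $\mathcal W=m^{-1}P_T\mathcal A^*\mathcal AP_T$ on $T$ has spectrum in $[(1-\rho)^2,(1+\rho)^2]$.
- By the covering argument of [3], $\|\mathcal A(\Xi)\|\le C\sqrt m\|\Xi\|_F$ for all $\Xi$ of rank at most $4r$.

We use the standard estimates [18, Lemmas 4.1 and 4.2]. If $X$ has rank $r$ and $E=X-X^\star$ satisfies $\|E\|_F\le\sigma_r/2$, then
$$\|P_T^\perp E\|_F\le C\|E\|_F^2/\sigma_r,\qquad\|P_{T_X}-P_T\|\le C\|E\|_F/\sigma_r.\tag{18}$$
For $X=\mathcal P_r(X^\star+\Xi)$ with $\|\Xi\|_F\le\sigma_r/4$, we have $\|E\|_F\le2\|\Xi\|_F$ and $P_{T_X}(\Xi-E)=0$. Hence (18) gives $P_TE=P_T\Xi+O(\|\Xi\|_F^2/\sigma_r)$.

Let $E_k=X_k-X^\star$ and $x_k=P_TE_k$. The matrix $P_T^\perp E_k$ and every matrix in the range of $P_{T_{X_k}}-P_T$ have rank at most $4r$. So, while the iterates stay within $c\sigma_r$ of $X^\star$, the estimates above give $\|E_k\|_F\le2\|x_k\|_F$ and
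$$x_{k+1}=(1+\rho^2-\mathcal W)x_k-\rho^2x_{k-1}+y_k,\qquad\|y_k\|_F\le\frac C{\sigma_r}\big(\|x_k\|_F^2+\|x_{k-1}\|_F^2\big).$$

The symmetric operator $\mathcal C=(1+\rho^2-\mathcal W)/(2\rho)$ has norm at most $1$. The fundamental solution of the linear recurrence is $\rho^k\mathsf U_k(\mathcal C)$, where $\mathsf U_k$ is the Chebyshev polynomial of the second kind. Its norm is at most $(k+1)\rho^k$. Thus
$$\|x_k\|_F\le2(k+1)\rho^k\|x_0\|_F+\sum_{i<k}(k-i)\rho^{k-1-i}\|y_i\|_F.$$

Suppose inductively that $\|x_i\|_F\le3(i+1)\rho^i\|x_0\|_F$ for all $i<k$. The sum is then at most
$$(k+1)\rho^k\,\frac{C\|x_0\|_F^2}{\sigma_r}\sum_{i\ge0}(i+1)^2\rho^{i-3}.$$
If $c_\rho$ is small enough, this is at most $(k+1)\rho^k\|x_0\|_F$, and all iterates remain within $c\sigma_r$ of $X^\star$. This closes the induction and gives $\|E_k\|_F\le6(k+1)\rho^k\|E_0\|_F$. ∎
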